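# Sharp Limits on Fejér Monotonicity and Stability in Strongly Convex Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2008 convergence proof for the logarithmic-quadratic proximal point scalarization method asserts that the iterates never move away from any weak Pareto point. No convergent method can do this from all starting points unless the weak Pareto set is convex. We determine what can replace this property.

Let the $m$ objectives be $\mu$-strongly convex with $L$-Lipschitz gradients, and let $\kappa=L/\mu$. The best worst-case factor by which a descent method may increase the distance to a Pareto point is exactly $(\kappa+1)/(2\sqrt\kappa)$. This number is also a worst-case lower bound for the Lipschitz constant of a retraction onto the Pareto set. A retraction with constant $\sqrt\kappa$, not necessarily of descent type, always exists, for any number of variables and objectives. In dimension greater than $\log_2 m$, the best worst-case sensitivity of a descent method to linear perturbations of the objectives has order $\sqrt{\log m}/\mu$, and an exponential scalarization attains it. For strongly convex objectives we also find the optimal Hölder exponent of a retraction: it is $(1+\gamma)/2$ for locally $\gamma$-Hölder gradients, and $1/2$ under general convex constraints.

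**Keywords:** multiobjective programming, Fejér monotonicity, Lipschitz retraction, exponential scalarization, lower bounds.

## 1 Introduction

We study methods that start from a point $x$ and converge to a solution $r(x)$ of a convex multiobjective problem. With one objective, the proximal point method never increases the distance to any solution, and its limit is a nonexpansive function of the starting point. Our question is how much of this survives with several objectives.

Gregório and Oliveira [4] introduced a logarithmic-quadratic proximal method for scalar representations such as $\sum_i\exp(z_i+F_i(x))$. The proofs of their Theorems 1 and 2 assert Fejér monotonicity with respect to the *whole* weak Pareto set. They assume that every weak Pareto point minimizes the scalar representation, which need not be so. The journal version [5], as described by Rocha, Oliveira and Gregório [16], imposes the descent constraint $F(x^{k+1})\le F(x^k)$. Under that constraint Bonnel, Iusem and Svaiter [1] obtain Fejér monotonicity, but only with respect to points that dominate all the iterates.

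Several results describe the shape of the whole solution set. Luc [8] studied contractibility and retracts in the objective space. Hamada et al. [6] and Roy, So and Ma [17] studied the parametrization of strongly convex Pareto sets by weights. Hieu [7] proved connectedness of the weak Pareto set for convex polynomial data. For smooth strongly convex problems, a continuous retraction can be obtained from Ricceri's theorem on multivalued contractions [15]. On the quantitative side, Svaiter [19] showed that the steepest descent direction is $1/2$-Hölder and need not be Lipschitz. We know of no earlier sharp bounds that apply to all methods.

Here we prove lower bounds of that kind, together with upper bounds that match them. For $\mu$-strongly convex objectives with $L$-Lipschitz gradients, put

$$\kappa=\frac L\mu,\qquad A_\kappa=\frac{\kappa+1}{2\sqrt\kappa}.$$

In the worst case over such problems, with at least two variables and two objectives, the following holds.

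- For descent methods, the best constant in $\|r(x)-\bar x\|\le A\|x-\bar x\|$, required for all Pareto points $\bar x$, is exactly $A_\kappa$ (Theorem 1).
- The best Lipschitz constant of a retraction onto the Pareto set lies between $A_\kappa$ and $\sqrt\kappa<2A_\kappa$. Neither bound depends on the number of variables or objectives (Theorem 2).
- With more than $\log_2m$ variables, the best Lipschitz constant of a descent method with respect to linear perturbations of the objectives has order $\sqrt{\log m}/\mu$. The exponential scalarization of [4], with an adaptive scale, attains this order (Theorems 3 and 4).

The upper bounds are existence results and make no claim about computational cost.

Sections 2 and 3 collect the tools and show that convexity alone guarantees no stability. Section 4 treats dependence on the starting point, including the case of Hölder gradients. Section 5 treats perturbations of the objectives. Constraints are discussed in Section 6, and Section 7 lists what remains open.

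## 2 Preliminaries

Consider the problem

$$\min\{F(x):x\in C\},\tag{1}$$

where $F:R^n\to R^m$ has convex components and $C$ is nonempty, closed and convex. Except in Lemma 3 and Section 6, $C=R^n$. Norms are Euclidean and vector inequalities are componentwise.

A point $\bar x\in C$ is *weak Pareto* if no $x\in C$ has $F_i(x)<F_i(\bar x)$ for every $i$. We denote the set of these points by $W$. Let $\Delta_m$ be the unit simplex, and write $F_w=\sum_iw_iF_i$. Then $W$ is the union of the sets $\operatorname{argmin}_C F_w$ over $w\in\Delta_m$; see Miettinen [9].

If every $F_i$ is $\mu$-strongly convex, then $F_w$ has a unique minimizer $x(w)$, which is continuous in $w$, and

$$F_w(y)-F_w(x(w))\ge\frac\mu2\|y-x(w)\|^2\qquad(y\in C).\tag{2}$$

In this case $W=x(\Delta_m)$ is compact and connected, and it coincides with the Pareto set.

Let $\mathcal F(\mu,L)$ be the class of maps whose components are $\mu$-strongly convex with $L$-Lipschitz gradients. Each weighted sum $f=F_w$ of such a map satisfies

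$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2,\tag{3}$$

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge A_\kappa^{-1}\|\nabla f(x)-\nabla f(y)\|\,\|x-y\|.\tag{4}$$

These are Theorems 2.1.5 and 2.1.12 of Nesterov [12], the second combined with the inequality of arithmetic and geometric means.

**Lemma 1** *Let $\psi:\Delta_N\to R^N$ be continuous, with $\langle\lambda,\psi(\lambda)\rangle\le0$ for every $\lambda$. Then $\psi(\lambda)\le0$ for some $\lambda$.*

**Proof.** Each $\lambda$ belongs to one of the closed sets $\{\psi_i\le0\}$ with $\lambda_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these $N$ sets have a common point. ■

Most of our examples come from a convex $C^1$ function $g(u,v)$ on the plane, through

$$F=(g-u,\ g+u),\qquad W=\{\partial_vg=0,\ |\partial_ug|\le1\}.\tag{5}$$

## 3 Solution maps and Fejér monotonicity

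A convergent method assigns to each starting point its limit. Our lower bounds use only this assignment, so they apply to every choice of scalarization, regularization and parameters.

**Definition 1** *A solution map is any map $r:R^n\to W$. It is a retraction if $r(x)=x$ on $W$, and a descent map if $F(r(x))\le F(x)$ for all $x$. Its Fejér constant is the least $A\in[1,\infty]$ such that*

$$\|r(x)-\bar x\|\le A\|x-\bar x\|\qquad(x\in R^n,\ \bar x\in W).\tag{6}$$

Continuity is not part of this definition. A map with finite Fejér constant is a retraction, and an $A$-Lipschitz retraction satisfies (6). The assertion in [4] would give $A=1$. The method of [5] gives a descent map whenever it converges.

**Proposition 1** *If a solution map with Fejér constant $1$ exists, then $W$ is convex.*

**Proof.** Let $x\in\operatorname{conv}W$. The function $\bar x\mapsto\|r(x)-\bar x\|^2-\|x-\bar x\|^2$ is affine and nonpositive on $W$. Hence it is nonpositive at $\bar x=x$, which gives $x=r(x)\in W$. ■

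Choosing a nearest point of $W$ always gives $A\le2$. That choice need be neither continuous nor a descent map, and we shall see that either requirement changes the answer.

Under convexity alone, a continuous retraction need not exist. The next example is in the spirit of the oscillating central paths of Gilbert, Gonzaga and Karas [3].

**Proposition 2** *There are two coercive convex $C^1$ objectives on $R^2$ for which no retraction is continuous.*

**Proof.** In (5), take

$$g(u,v)=100\left(u^2+u^4+(|v|-1)_+^4\right)+u^2(v-\sin\log|u|)^2,$$

where the last term is zero at $u=0$. This function is $C^1$, and both objectives are coercive.

For $u\ne0$, put $e=v-\sin\log|u|$ and $\rho=\max\{1,|v|-1\}$, so that $|e|\le3\rho$. The second $u$-derivative of the last term is at least $2e^2-8|e|\ge-8$. Thus

$$g_{uu}\ge192+1200u^2,\qquad g_{vv}=2u^2+1200(|v|-1)_+^2,\qquad |g_{uv}|\le14|u|\rho.$$

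It follows that $g_{uu}g_{vv}\ge g_{uv}^2$ off the line $u=0$. Since $g$ is $C^1$, it is convex.

By (5), for some $u_0>0$,

$$W=\{(u,\sin\log|u|):0<|u|\le u_0\}\ \cup\ (\{0\}\times[-1,1]).$$

This set is not path connected, so it is not a continuous image of $R^2$. ■

From now on the objectives are strongly convex. For $F\in\mathcal F(\mu,L)$, a descent map $r$ and $\bar x=x(w)$, inequalities (2) and (3) give

$$\frac\mu2\|r(x)-\bar x\|^2\le F_w(x)-F_w(\bar x)\le\frac L2\|x-\bar x\|^2.\tag{7}$$

So every descent map is a retraction with Fejér constant at most $\sqrt\kappa$.

The following observation supplies several of our lower bounds.

**Lemma 2** *Suppose that $W$ is invariant under changing the sign of the first coordinate, and that the origin is its only point with first coordinate zero. Let $r$ be a continuous retraction, and let $\bar x\in W$ have first coordinate $u$. After replacing $\bar x$ by its mirror image if necessary, the segment joining these two points contains a point $x$ with*

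$$\|x-\bar x\|\le|u|,\qquad \|r(x)-\bar x\|=\|\bar x\|.$$

**Proof.** The first coordinate of $r$ equals $u$ and $-u$ at the ends of the segment. It therefore vanishes at some point $x$ of the segment, and then $r(x)=0$. Take for $\bar x$ the end nearest to $x$. ■

## 4 Solution maps and strong convexity

We first find the exact substitute for Fejér monotonicity. Part (b) chooses the weights by a fixed point argument, as Negishi [11] did in equilibrium theory.

**Theorem 1 (Optimal Fejér constant)** *Let $0<\mu<L$.*

*(a) For all $m,n\ge2$ there is $F\in\mathcal F(\mu,L)$ for which every descent map, and every continuous solution map, has Fejér constant at least $A_\kappa$.*

*(b) Every $F\in\mathcal F(\mu,L)$ has a descent map with Fejér constant at most $A_\kappa$.*

**Proof.** (a) It suffices to treat $m=n=2$. For larger values, repeat an objective and add $\mu/2$ times the squares of the new variables to every objective.

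Let $D=\{(u,v):v\ge\sqrt\kappa\,|u|\}$, and in (5) take

$$g(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,D)^2.$$

Then $\nabla g(x)=\mu x+(L-\mu)(x-P_Dx)$, where $P_D$ is the projection onto $D$. Since $I-P_D$ is nonexpansive, $F\in\mathcal F(\mu,L)$.

Put $k=(\kappa-1)/(2\sqrt\kappa)$, so that $0<k<\sqrt\kappa$ and $1+k^2=A_\kappa^2$. For $u\ge0$, the point $x=(u,ku)$ projects onto the right edge of $D$, and

$$x-P_Dx=\frac{u}{2\sqrt\kappa}(\sqrt\kappa,-1),\qquad \nabla g(x)=\left(\frac{L+\mu}2u,\ 0\right).$$

The function $g$ is even in $u$ and strictly convex in $v$. Hence

$$W=\left\{(u,k|u|):|u|\le\frac2{L+\mu}\right\}.$$

Each of these points has norm $A_\kappa|u|$. Lemma 2 now proves the claim for continuous maps.

Let $r$ be a descent map, and take $x=(0,v)$ with $v>0$ small. Both objectives equal $\mu v^2/2$ at $x$. Since $g\ge0$, the first coordinate of $r(x)$ has absolute value at most $\mu v^2/2$. Thus $\|r(x)\|\le A_\kappa\mu v^2/2$. With $\bar x=(v/k,v)\in W$,

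$$\frac{\|r(x)-\bar x\|}{\|x-\bar x\|}\ge A_\kappa\left(1-\frac{k\mu v}2\right).$$

The right side tends to $A_\kappa$ as $v\to0$.

(b) Fix $x$ and put $\psi_i(w)=\langle\nabla F_i(x(w)),\,x(w)-x\rangle$. Since $\nabla F_w(x(w))=0$, we have $\langle w,\psi(w)\rangle=0$. Lemma 1 gives $y\in W$ with

$$\langle\nabla F_i(y),x-y\rangle\ge0,\qquad i=1,\dots,m.\tag{8}$$

Define $r(x)=y$. By convexity, $F(y)\le F(x)$.

Let $\bar x=x(\bar w)\ne y$, and put $\xi=\nabla F_{\bar w}(y)\ne0$. By (4) and (8),

$$A_\kappa^{-1}\|\xi\|\,\|y-\bar x\|\le\langle\xi,y-\bar x\rangle\le\langle\xi,x-\bar x\rangle\le\|\xi\|\,\|x-\bar x\|.$$

Dividing by $\|\xi\|$ gives (6) with $A=A_\kappa$. ■

Inequality (6) compares an arbitrary starting point with a Pareto point. To compare two arbitrary starting points, the weights must be chosen consistently over the whole space. Kirszbraun's extension theorem does not do this, because its extension takes values in $\operatorname{conv}W$ rather than in $W$.

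We extend the weights instead, and measure their distance by

$$S(w,w')=\big[F_w(x(w'))-F_w(x(w))\big]+\big[F_{w'}(x(w))-F_{w'}(x(w'))\big].$$

This quantity obeys an exact variance identity, which allows us to use Minty's approach to extension theorems [10].

**Lemma 3 (Extension)** *Let the objectives in (1) be $\mu$-strongly convex, with $C$ any nonempty closed convex set. Suppose that, for some $M>0$ and $0<q\le2$,*

$$S(w,w')\le M\|x(w)-x(w')\|^q\qquad(w,w'\in\Delta_m).$$

*Then there is a retraction $r$ with $\mu\|r(x)-r(x')\|^2\le M\|x-x'\|^q$ for all $x,x'\in R^n$.*

**Proof.** Call a subset of $R^n\times\Delta_m$ *compatible* if any two of its elements $(x,w)$ and $(x',w')$ satisfy $S(w,w')\le M\|x-x'\|^q$. By hypothesis, $\{(x(w),w):w\in\Delta_m\}$ is compatible. By Zorn's lemma it lies in a maximal compatible set $\Gamma$. We show that every $x\in R^n$ is the first component of an element of $\Gamma$.

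Take $(x_1,w^1),\dots,(x_N,w^N)\in\Gamma$ and $\lambda\in\Delta_N$. Put

$$w^\lambda=\sum_j\lambda_jw^j,\qquad v^j=F(x(w^j)),\qquad v^\lambda=F(x(w^\lambda)).$$

Then $S(w^j,w^\lambda)=\langle w^j-w^\lambda,v^\lambda-v^j\rangle$. When we average over $j$, the vector $v^\lambda$ cancels:

$$\sum_j\lambda_jS(w^j,w^\lambda)=-\sum_j\lambda_j\langle w^j-w^\lambda,v^j\rangle=\frac12\sum_{j,l}\lambda_j\lambda_lS(w^j,w^l).\tag{9}$$

By Schoenberg's theorem [18], there is a map $\Phi$ from $R^n$ into a Hilbert space with $\|\Phi(a)-\Phi(b)\|^2=\|a-b\|^q$. For $q=2$ it is the identity. The variance of the points $\Phi(x_j)$ is at most their mean squared distance from $\Phi(x)$, that is,

$$\frac12\sum_{j,l}\lambda_j\lambda_l\|x_j-x_l\|^q\le\sum_j\lambda_j\|x_j-x\|^q.\tag{10}$$

By (9), compatibility and (10), the continuous functions

$$\psi_j(\lambda)=S(w^j,w^\lambda)-M\|x_j-x\|^q$$

satisfy the hypothesis of Lemma 1. So some pair $(x,w^\lambda)$ is compatible with the $N$ chosen pairs. Each such condition on the weight is closed, and $\Delta_m$ is compact. Hence some $(x,w)$ is compatible with all of $\Gamma$, and by maximality it belongs to $\Gamma$.

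For each $x$, choose such a $w$ and set $r(x)=x(w)$. By (2), $\mu\|x(w)-x(w')\|^2\le S(w,w')$, which gives the stated estimate. If $x=x(w')\in W$, compatibility with $(x,w')$ gives $S(w,w')=0$, so $r(x)=x$. ■

**Theorem 2 (Dependence on the starting point)**

*(a) Let $0<\mu<L$. For all $m$ and $n$, every $F\in\mathcal F(\mu,L)$ has a $\sqrt\kappa$-Lipschitz retraction. For $m,n\ge2$, some $F\in\mathcal F(\mu,L)$ has no retraction with Lipschitz constant below $A_\kappa$.*

*(b) Let $0<\gamma<1$ and $\beta=(1+\gamma)/2$. If the objectives are strongly convex with locally $\gamma$-Hölder gradients, there is a $\beta$-Hölder retraction. For one such problem with $m=n=2$, no retraction is locally Hölder with a larger exponent.*

**Proof.** (a) By (3), $S(w,w')\le L\|x(w)-x(w')\|^2$, so Lemma 3 applies with $q=2$. The lower bound follows from Theorem 1(a).

(b) The gradients are $\gamma$-Hölder on the compact set $\operatorname{conv}W$, and $\nabla F_w(x(w))=0$. Hence Lemma 3 applies with $q=1+\gamma$.

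For the example, let $\theta=(1+\gamma)/(2\gamma)>1$. Then $2\theta-1=1/\gamma$ and $(2\theta-1)/\theta=1/\beta$. Define

$$H(u,v)=\max\left\{tu-sv-\frac{s^2}2-\frac{|t|^{2\theta}}{2\theta}\ :\ s\ge|t|^\theta\right\}.\tag{11}$$

The maximizer $(t,s)$ exists and is unique. Therefore $H$ is convex and $C^1$, with $\nabla H=(t,-s)$. It is nonnegative and even in $u$, and both $H$ and $\nabla H$ vanish at the origin.

Adding the optimality conditions at two points gives, for some $c>0$,

$$(u-u')(t-t')-(v-v')(s-s')\ge|s-s'|^2+c|t-t'|^{2\theta}.$$

On bounded sets, the right side is at least a positive multiple of $\|(t-t',s-s')\|^{2\theta}$. Hence $\nabla H$ is locally $\gamma$-Hölder.

If $v\ge0$, the maximum in (11) has $s=|t|^\theta$, and optimality in $t$ reads

$$|u|=\theta v|t|^{\theta-1}+(\theta+1)|t|^{2\theta-1}.$$

Consequently, whenever $v\ge s$,

$$|u|\le(2\theta+1)v^{1/\beta},\qquad\text{and}\qquad u=0\ \Longrightarrow\ s=0.\tag{12}$$

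Now take $g=H+\frac12(u^2+v^2)$ in (5). On $W$ we have $v=s$, so (12) holds and Lemma 2 applies. The set $W$ is connected and contains more than the origin. It therefore has points $(u,v)\to0$ with $v>0$.

For a locally $\alpha$-Hölder retraction, Lemma 2 and (12) give $v\le K|u|^\alpha\le K'v^{\alpha/\beta}$ at these points, with constants $K$ and $K'$. This forces $\alpha\le\beta$. ■

## 5 Exponential scalarization and perturbed objectives

We now let the objectives vary. For $p=(p_1,\dots,p_m)\in(R^n)^m$, write

$$F_i^p(x)=F_i(x)-\langle p_i,x\rangle,\qquad \|p\|_\infty=\max_i\|p_i\|.$$

The minimizer of a fixed weighted sum is $(1/\mu)$-Lipschitz in $p$, but it ignores the starting point. Once a bounded Fejér constant is required, a loss that grows with $m$ is unavoidable. This happens even for $\kappa=1$, where $W$ is convex.

**Theorem 3 (Lower bound)** *Let $m\ge2$, $d=\lfloor\log_2m\rfloor$, $n\ge d+1$, and $F_i(x)=\frac\mu2\|x\|^2$ for all $i$. Suppose that, for every $p$, the map $r(\cdot,p)$ is a solution map for $F^p$ with Fejér constant at most $A<\infty$. Then there are $p\ne p'$ with*

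$$\|r(0,p)-r(0,p')\|\ge\frac{\sqrt d}{4A\mu}\,\|p-p'\|_\infty.$$

*For descent maps this holds with $A=1$.*

**Proof.** Index the objectives by $s\in\{-1,1\}^d$, repeating one of them if $m>2^d$. We use only the first $d+1$ coordinates. For each $a\in\{-1,1\}^d$, let $p_s(a)=\mu b_s(a)$, where

$$b_s(a)=\left(\frac s{\sqrt d},\ 2A\Big(1-\frac{\langle a,s\rangle}d\Big)\right).$$

The Pareto set of $F^{p(a)}$ is the convex hull of the points $b_s(a)$. Hence, for some $\xi(a)\in[-1,1]^d$,

$$r(0,p(a))=\left(\frac{\xi(a)}{\sqrt d},\ 2A\Big(1-\frac{\langle a,\xi(a)\rangle}d\Big)\right).$$

The Pareto point $b_a(a)$ has norm $1$ and last coordinate zero. By (6), the last coordinate of $r(0,p(a))$ is at most $A$. Thus $\langle a,\xi(a)\rangle\ge d/2$ for every $a$.

It follows that, for some $j$, the average of $a_j\xi_j(a)$ over the cube is at least $1/2$. Pair the vertices that differ only in coordinate $j$. Some pair $a,a'$ then has $|\xi_j(a)-\xi_j(a')|\ge1$. The two outputs are at distance at least $1/\sqrt d$, while $\|p(a)-p(a')\|_\infty=4A\mu/d$.

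The last assertion follows from (7) with $L=\mu$. ■

We attain this order with the exponential scalarization of [4], choosing its scale from the starting point. Entropy smoothing of a maximum is standard; see Nesterov [13]. Related dimension-dependent losses are known for soft-max rules [2] and for selections from convex sets [14].

Let $F\in\mathcal F(\mu,L)$. Put $\ell=2+\log m$ and $E(w)=-\sum_iw_i\log w_i\in[0,\log m]$, and define

$$c(x,p,w)=F_w^p(x)-\min F_w^p,\qquad \tau(x,p)=\min_{w\in\Delta_m}\frac{c(x,p,w)}{\ell+E(w)}.\tag{13}$$

Let $r(x,p)$ be the minimizer of $F^p_w$, where $w$ attains the minimum in (13).

**Lemma 4 (Well-posedness)** *The point $y=r(x,p)$ is uniquely defined, and $r(\cdot,p)$ is a descent map for $F^p$. If $\tau=0$, then $y=x$. Where $\tau>0$, the minimizing weight is unique, positive and continuous in $(x,p)$, and*

$$F_i^p(x)-F_i^p(y)=\tau(\ell-\log w_i),\qquad i=1,\dots,m.\tag{14}$$

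**Proof.** If $\tau=0$, then $x$ minimizes $F_w^p$, so $y=x$.

If $\tau>0$, the minimizing weights are the minimizers of $c-\tau(\ell+E)$. This function is strictly convex in $w$ and has minimum zero. Its minimizer is therefore unique. It is positive because $E$ has infinite inward slope at the boundary of the simplex. It is continuous in $(x,p)$ by uniqueness and compactness.

By Danskin's theorem, $\nabla_wc=F^p(x)-F^p(y)$. So optimality says that $F_i^p(x)-F_i^p(y)+\tau\log w_i$ does not depend on $i$. Its average with weights $w_i$ is $c-\tau E=\tau\ell$. This proves (14), and (14) implies descent. ■

By (14) and $\nabla F^p_w(y)=0$, the point $y$ minimizes

$$\sum_i\exp\big(z_i+F_i^p(\cdot)/\tau\big),\qquad z_i=b-F_i^p(x)/\tau,$$

for any constant $b$. For large $b$, all $z_i$ are positive, and this is the scalarization of [4] applied to $F^p/\tau$.

**Theorem 4 (Matching upper bound)** *For every $F\in\mathcal F(\mu,L)$, the descent map defined by (13) satisfies*

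$$\|r(x,p)-r(x',p')\|\le3\sqrt{2+\log m}\left(\sqrt\kappa\,\|x-x'\|+\frac{\|p-p'\|_\infty}\mu\right).$$

**Proof.** Measure an increment $(h,q)$ of $(x,p)$ by the norm

$$\eta=\sqrt L\,\|h\|+\|q\|_\infty/\sqrt\mu,$$

and write $q_w=\sum_iw_iq_i$. For any weight $w$ and $y=\operatorname{argmin}F_w^p$, inequalities (2) and (3) give

$$\mu\|x-y\|^2\le2c,\qquad \|\nabla F_w^p(x)\|^2\le\sum_iw_i\|\nabla F_i(x)-\nabla F_i(y)\|^2\le2Lc.\tag{15}$$

For fixed $w$, the derivative of $c$ in the direction $(h,q)$ is $\langle\nabla F_w^p(x),h\rangle-\langle q_w,x-y\rangle$. By (15), its absolute value is at most $\sqrt{2c}\,\eta$. So $\sqrt{2c}$ is $1$-Lipschitz for this norm, and (13) shows that

$$\sqrt{2\tau}\ \text{ is }\ \ell^{-1/2}\text{-Lipschitz}.\tag{16}$$

Fix $(x,p)$. Absorbing $p$ into $F$, we may take $p=0$. Primes denote quantities at $(x',q)$, where $x'=x+h$; in particular $F'=F^q$. It suffices to prove

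$$\sqrt\mu\,\|y-y'\|\le3\sqrt\ell\,\eta\quad\text{for all sufficiently small }\eta.\tag{17}$$

Indeed, an estimate of this form at every point of a segment gives the same estimate between its ends.

If $\tau=0$, then $y=x$, and $2c'\le4\ell\tau'\le2\eta^2$ by (16). Hence (15) gives $\sqrt\mu\,\|y-y'\|\le(1+\sqrt2)\eta$, which implies (17).

Let $\tau>0$. Put $\delta=w-w'$ and $\chi^2=\sum_i\delta_i^2/w_i$. We have $\sum_i\delta_i=0$, and $\delta\to0$ as $\eta\to0$. Define

$$T=[F_w(y')-F_w(y)]+[F'_{w'}(y)-F'_{w'}(y')]=\langle\delta,F'(y')-F'(y)\rangle+\langle q_w,y'-y\rangle.$$

Both brackets are nonnegative. By (2) and (3),

$$\mu\|y-y'\|^2\le T,\qquad \|\nabla F'_{w'}(y)\|^2\le2LT.\tag{18}$$

Applying (14) at both points gives

$$F_i'(y')-F_i'(y)=F_i'(x')-F_i'(x)-\langle q_i,x-y\rangle+\tau'\log w_i'-\tau\log w_i+(\tau-\tau')\ell.$$

We also have $\sum_i\delta_i\nabla F_i'(y)=-q_w-\nabla F'_{w'}(y)$ and

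$$F_i'(x')-F_i'(x)=\langle\nabla F_i'(y),h\rangle+\langle\nabla F_i(x)-\nabla F_i(y),h\rangle+O(\eta^2).$$

Therefore $T=T_1+T_2+T_3+o(\eta^2)$, where

$$\begin{aligned}
T_1&=-\langle\nabla F'_{w'}(y),h\rangle+\langle q_w,y'-y\rangle-\langle q_w,h\rangle,\\
T_2&=\sum_i\delta_i\big(\langle\nabla F_i(x)-\nabla F_i(y),h\rangle-\langle q_i,x-y\rangle\big),\\
T_3&=-\tau'\sum_i\delta_i(\log w_i-\log w_i')+(\tau'-\tau)\sum_i\delta_i\log w_i.
\end{aligned}$$

By (18) and $\|q\|_\infty\|h\|\le\eta^2/4$,

$$T_1\le\sqrt{2T}\,\eta+\eta^2/4.$$

By the Cauchy–Schwarz inequality, (15) and $c\le2\tau\ell$,

$$T_2\le\sqrt{2c}\,\eta\chi\le2\sqrt{\tau\ell}\,\eta\chi.$$

To bound $T_3$, note that for $t\ge0$ the indices with $-\log w_i>\log m+t$ have total weight at most $e^{-t}$. Hence

$$\Big(\sum_iw_i\log^2w_i\Big)^{1/2}\le\log m+\sqrt2\le\ell,$$

so $|\sum_i\delta_i\log w_i|\le\ell\chi$. By (16), $|\tau'-\tau|\le(1+o(1))\sqrt{2\tau/\ell}\,\eta$. Since $w$ is positive, $\sum_i\delta_i(\log w_i-\log w_i')=(1+o(1))\chi^2$. Maximizing over $\chi$, we obtain for small $\eta$

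$$T_2+T_3\le(2+\sqrt2+o(1))\sqrt{\tau\ell}\,\eta\chi-(1-o(1))\tau\chi^2\le3\ell\eta^2,$$

because $(2+\sqrt2)^2/4<3$.

Thus $T\le\sqrt{2T}\,\eta+4\ell\eta^2$ for small $\eta$. This gives $\sqrt T\le(\sqrt2+2\sqrt\ell)\eta\le3\sqrt\ell\,\eta$, and (17) follows from (18). ■

## 6 Problems with inequality constraints

The Fejér argument is applied in [4] also to feasible sets $C=\{x:G(x)\le0\}$ with $G$ convex. Here a single constraint can rule out Lipschitz stability, even for objectives with $\kappa=1$.

**Theorem 5** *If the objectives are strongly convex and $C$ is nonempty, closed and convex, there is a $1/2$-Hölder retraction onto $W$.*

*For each $\alpha>1/2$, there is a problem in $R^3$ with no locally $\alpha$-Hölder retraction. It has two quadratic objectives with identity Hessian and one convex $C^1$ constraint that satisfies Slater's condition.*

**Proof.** The objectives are finite convex functions, so they are Lipschitz on the compact set $W$. Lemma 3 applies with $q=1$.

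Given $\alpha>1/2$, choose $\gamma\in(0,1)$ with $\beta=(1+\gamma)/2<\alpha$, and let $H$ be as in (11). Take the objectives

$$\tfrac12\left(u^2+v^2+(1+\zeta)^2\right)\pm u$$

and the constraint $H(u,v)-\zeta\le0$.

Since $H\ge0$, every Pareto point has $\zeta=H(u,v)$. Its first two coordinates form a Pareto point of (5) with

$$g=\tfrac12\left(u^2+v^2+(1+H)^2\right).$$

The equation $\partial_vg=0$ reads $v=(1+H)s$, so $v\ge s$ and (12) holds. In particular, the origin is the only point of $W$ with $u=0$, and Lemma 2 applies.

As in Theorem 2(b), a locally $\alpha$-Hölder retraction would give $v\le K'v^{\alpha/\beta}$ along Pareto points with $v\downarrow0$. This is impossible because $\alpha>\beta$. ■

## 7 Conclusions

Fejér monotonicity with respect to the whole weak Pareto set cannot be restored by changing the scalarization, the regularization or the parameters. For smooth strongly convex problems, its optimal replacement among descent methods is inequality (6) with constant $(\kappa+1)/(2\sqrt\kappa)$. These results restrict the stability of a method. They do not contradict convergence theorems proved under a descent constraint.

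The exponential scalarization of [4] turns out to be well suited to stability. With the scale (13), its sensitivity to linear perturbations has the best order available to a descent method in dimension greater than $\log_2m$. For fixed $m\ge2$, its sensitivity to the starting point also has the best order in $\kappa$.

Two questions remain. Theorem 2(a) determines the best Lipschitz constant only within a factor of two. We also do not know whether a descent map can always be Lipschitz in the starting point with a constant independent of $m$ and $n$.
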